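\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Tail coincidence and free infinitely divisible laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a free infinitely divisible probability measure whose L\'evy measure $\nu$ has unbounded support, and let $T(x)=\nu\{|t|>x\}$. It is shown that if both tails of $\mu$ differ from those of $\nu$ by $o(T(x)^2)$, then $T$ is regularly varying of index $0$, $-1/2$, $-1$ or $-3/2$. If $\mu$ and $\nu$ coincide outside a compact set, then $T(x)$ is asymptotic to a constant multiple of $x^{-1/2}$, $x^{-1}$ or $x^{-3/2}$. All these cases occur. For free regular measures, the indices $-1$ and $-3/2$ are excluded.
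\end{abstract}
\maketitle

\section{Introduction}

Let $W_N$ be a Wishart matrix of aspect ratio one, and let $Y_N$ be an independent non-negative definite matrix with limiting spectral distribution $\rho$. The limiting spectral distribution of $W_NY_N$ is the free multiplicative convolution $m\boxtimes\rho$, where $m$ is the Marchenko-Pastur law. In statistical terms, $\rho$ is the population spectrum and $m\boxtimes\rho$ is the sample spectrum. Sampling distorts the bulk, but Chakrabarty, Chakraborty and Hazra \cite{CCH} proved that the two tails are asymptotically equivalent when one of them is regularly varying. Their theorem applies to every free regular infinitely divisible measure $\mu$ and its L\'evy measure $\nu$, of which $m\boxtimes\rho$ and $\rho$ are an example. It builds on \cite{HM} and is a free counterpart of a theorem of Embrechts, Goldie and Veraverbeke \cite{EGV}. Kitagawa \cite{Kit} has recently extended it to all free infinitely divisible laws with consistently varying absolute tails.

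These results compare the tails to first order. This article asks how much closer the tails can be, and in particular whether they can be \emph{equal}. For instance, can the sample spectrum reproduce an unbounded population spectrum exactly beyond some point?

Suppose that $\nu$ has unbounded support and put $T(x)=\nu\{|t|>x\}$. The threshold turns out to be $T^2$. For symmetric free stable laws of any index in $(0,2)$, the tails of $\mu$ and $\nu$ differ by $O(T^2)$. Theorem~\ref{thm:main} shows that if the right tails and the left tails both differ by $o(T^2)$, then $T$ is regularly varying of index $0$, $-1/2$, $-1$ or $-3/2$. No regularity or moment condition is imposed, so regular variation, which is the hypothesis in \cite{CCH}, is now the conclusion. Theorem~\ref{thm:exact} treats the case where $\mu=\nu$ outside a compact set. Then $T(x)$ is asymptotic to a multiple of $x^{-1/2}$, $x^{-1}$ or $x^{-3/2}$, and in the first and last cases $\mu$ lives on a half-line. Theorem~\ref{thm:exist} shows that every case occurs. In particular, the question about the sample spectrum has an affirmative answer, and every population spectrum with this property has tail index $-1/2$.

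The half-integers come from a square root. The differences between the tails are the boundary values of the imaginary part of an analytic function $Q$, and $Q$ is asymptotic to the \emph{square} of the free cumulant transform. If the differences vanish, then $Q$ is analytic at infinity and behaves like an integer power. A separate argument is needed when the square root is real on a half-line, because a light tail could then go undetected by the transform.

Some earlier work is related to ours. For classical random sums and infinitely divisible laws, second order terms were studied under the assumption of regular variation by Omey and Willekens \cite{OW}. Theorems that deduce regular variation from an asymptotic relation are called Mercerian; see \cite[Chapter 5]{BGT}. The equations $\mu=\delta_1\boxplus(m\boxtimes\mu)$ and $\mu=w\boxplus(m\boxtimes\mu)$, with $w$ the standard semicircle law, describe measures that are their own L\'evy measures. They are critical free perpetuities in the sense of Belinschi, Ko{\l}odziejek and Szpojankowski \cite{BKS}, who found the tail indices $-1/2$ and $-1$ for positive and symmetric critical perpetuities respectively. These two indices were thus visible in examples. To our knowledge, the two classification theorems and the example of index $-3/2$ are new.

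Section~\ref{sec:prelim} fixes the notation and recalls what is known. The main results are stated and proved in Section~\ref{sec:main}, and some consequences are drawn in Section~\ref{sec:cors}. Two standard lemmas from function theory are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic definitions}
A positive measurable function $f$ is \emph{regularly varying} of index $\beta$ if $f(tx)/f(x)\to t^\beta$ as $x\to\infty$ for each $t>0$. It is \emph{slowly varying} if $\beta=0$. The open upper and lower half-planes are $\C^+$ and $\C^-$. We write ``$z\to\infty$ n.t.'' when $z\to\infty$ in $\C^+$ with $|z|/\Im z$ bounded. Logarithms, arguments and powers have their principal values. The letter $B$ denotes a finite constant that may change from line to line. For a probability measure $\mu$ on $\R$, set
\[
G(z)=\int\frac{d\mu(t)}{z-t},\qquad F(z)=\frac1{G(z)},\qquad z\in\C^+ .
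\]

\subsection{Free infinite divisibility and free regular measures}
By \cite{BV}, $\mu$ is free infinitely divisible if and only if its Voiculescu transform $\phi(z)=F^{-1}(z)-z$ extends to $\C^+$ as
\begin{equation}\label{eq:LK}
\phi(z)=\eta+\frac az+\int\Big(\frac{zt}{z-t}-t\mathbf 1_{[-1,1]}(t)\Big)d\nu(t).
\end{equation}
Here $\eta\in\R$, $a\ge0$, and the \emph{L\'evy measure} $\nu$ on $\R\setminus\{0\}$ satisfies $\int\min(1,t^2)\,d\nu<\infty$. The measure $\mu$ is \emph{free regular} if
\begin{equation}\label{eq:regular}
\phi(z)=\eta'+\int_0^\infty\frac{zt}{z-t}\,d\nu(t),\qquad \eta'\ge0,\quad \int_0^\infty\min(1,t)\,d\nu(t)<\infty .
\end{equation}
Such a measure is concentrated on $[0,\infty)$. For a probability measure $\rho$, the Voiculescu transform of $m\boxtimes\rho$ is $\int zt(z-t)^{-1}d\rho(t)$. See \cite{AHS} for these facts.

For $s\ge0$, let $F_s$ be the reciprocal Cauchy transform of the law with Voiculescu transform $s\phi$. Thus $F_0(z)=z$, $F_1=F$, and
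\begin{equation}\label{eq:sub}
F_s(z)+s\phi(F_s(z))=z,\qquad z\in\C^+.
\end{equation}
The map $\omega\mapsto z-s\phi(\omega)$ sends $\C^+$ into $\{\Im\omega\ge\Im z\}$, so by Schwarz's lemma $F_s(z)$ is its only fixed point. Differentiating \eqref{eq:sub} gives $(1+s\phi'(F_s))F_s'=1$. By the implicit function theorem, $F_s(z)$ is smooth in $(s,z)$, and in any further parameter on which $\phi$ depends affinely.

For $x>0$ we write
\begin{align*}
T_+(x)&=\nu(x,\infty), & \Delta_+(x)&=\mu(x,\infty)-T_+(x),\\
T_-(x)&=\nu(-\infty,-x), & \Delta_-(x)&=\mu(-\infty,-x)-T_-(x),
\end{align*}
and we put $T=T_++T_-$ and $\Delta=|\Delta_+|+|\Delta_-|$. Finally, let
\[
K(z)=\frac{\phi(z)}z,\qquad q(r)=|K(ir)| .
\]
The function $K$ is the free cumulant transform evaluated at $1/z$. It tends to $0$ as $z\to\infty$ n.t., and it has no zeros if $\nu\ne0$. From \eqref{eq:LK},
\begin{equation}\label{eq:Tq}
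q(r)\ge-\frac{\Im\phi(ir)}r\ge\int\frac{t^2}{r^2+t^2}\,d\nu(t)\ge\frac{T(r)}2 .
\end{equation}

\subsection{Known results}
For free regular $\mu$, it is proved in \cite{CCH} that $\mu(x,\infty)$ is regularly varying if and only if $T_+$ is, and that then $\Delta_+=o(T_+)$. For arbitrary free infinitely divisible $\mu$ and $\eps>0$, \cite[Theorem 1.4]{Kit} gives
\[
T((1+\eps)x)\le\mu\{|t|>x\}\le T(x/(1+\eps))
\]
for all large $x$. Neither result is used in the proofs below.

\section{Main results and their proofs}\label{sec:main}

The first theorem describes the measures whose tails agree to second order with those of their L\'evy measures.

\begin{theorem}\label{thm:main}
Let $\mu$ be free infinitely divisible, with a L\'evy measure of unbounded support. Suppose that
\begin{equation}\label{eq:hyp}
\Delta(x)=o\big(T(x)^2\big)\quad\text{as }x\to\infty .
\end{equation}
Then $T$ is regularly varying of index $-\alpha$ for some $\alpha\in\{0,\frac12,1,\frac32\}$. If $\alpha=1$, then $T_+\sim T_-$. If $\alpha\in\{\frac12,\frac32\}$, then one of $T_+$ and $T_-$ is $o(T)$. If $\alpha=\frac32$, then $\mu$ has mean zero.
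\end{theorem}

Exact coincidence removes the slowly varying factor and the lighter tail.

\begin{theorem}\label{thm:exact}
Let $\mu$ be a free infinitely divisible measure of unbounded support which coincides with its L\'evy measure outside a compact set. Then, after replacing $\mu$ by its reflection if necessary, one of the following holds for some $c>0$.
\begin{enumerate}
\item The support of $\mu$ is bounded below and $\mu(x,\infty)\sim cx^{-1/2}$.
\item $\mu(x,\infty)\sim\mu(-\infty,-x)\sim cx^{-1}$.
\item The support of $\mu$ is bounded below, $\mu$ has mean zero and $\mu(x,\infty)\sim cx^{-3/2}$.
\end{enumerate}
\end{theorem}

No case can be dropped from either list.

\begin{theorem}\label{thm:exist}
There exist
\begin{enumerate}
\item a probability measure $\rho$ on $[1,\infty)$ such that $\mu=m\boxtimes\rho$ coincides with $\rho$ on $(1,\infty)$;
\item a symmetric probability measure $\mu$ such that $\mu=w\boxplus(m\boxtimes\mu)$;
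\item a free infinitely divisible measure $\mu$ on $[-3,\infty)$ whose L\'evy measure is $\mu|_{(0,\infty)}$;
\end{enumerate}
which have unbounded support and fall under cases (1), (2) and (3) of Theorem~\ref{thm:exact} respectively. There is also a probability measure $\rho$ on $(0,\infty)$ with slowly varying tail such that $m\boxtimes\rho$ satisfies \eqref{eq:hyp}.
\end{theorem}

The proofs rest on four lemmas, in which $\mu$ is free infinitely divisible. Define
\begin{equation}\label{eq:Q}
M_s(z)=\frac z{F_s(z)}-1=sK(F_s(z)),\qquad
Q(z)=2\int_0^1\big(M_s(z)-\log(1+M_s(z))\big)\frac{ds}{s^2}.
\end{equation}
Since $z/F_s(z)\notin(-\infty,0]$, the integrand extends continuously to $[0,1]\times\C^+$, and $Q$ is analytic on $\C^+$. Part (1) of the next lemma is an integrated form of Voiculescu's Burgers equation for free convolution semigroups \cite{Voi}; compare the evolution equation in \cite{ST}.

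\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item For $z\in\C^+$,
\begin{equation}\label{eq:Qprime}
Q'(z)=-2z^{-2}\big(z^2G(z)-z-\phi(z)\big).
\end{equation}
\item There is an absolute constant $\eps_0>0$ such that, whenever $\eps:=|\phi(z)|/\Im z\le\eps_0$ and $0\le s\le1$, we have $|F_s(z)-z|\le2s|\phi(z)|$ and
\[
F_s'(z)=1+O(\eps),\quad M_s(z)=sK(z)(1+O(\eps)),\quad Q(z)=K(z)^2(1+O(\eps)).
\]
The implied constants are absolute, and each term $O(\eps)$ has modulus at most $1/2$.
\item If $q(r)\le\eps_0$, $|z|\le L$, $y=\Im z>0$ and $0\le s\le1$, then
\[
|M_s(rz)|\le Bs\,q(r)y^{-2},\qquad |F_s'(rz)|\le By^{-2},\qquad |Q(rz)|\le Bq(r)^2y^{-4},
\]
where $B$ depends only on $L$.
\item The function $\Im Q$ is bounded on $\{z\in\C^+:|z|\ge2\}$. For all but countably many $x>2$,
\begin{equation}\label{eq:boundary}
\Im Q(x+i0)=-2\pi\Delta_+(x),\qquad \Im Q(-x+i0)=2\pi\Delta_-(x).
\end{equation}
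\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $U=K(F_s(z))$, so that $M_s=sU$. By \eqref{eq:sub}, $\partial_sF_s=-\phi(F_s)F_s'$ and $\phi(F_s)=zU/(1+sU)$. Hence
\[
\partial_sU=-\frac{zU}{1+sU}\,\partial_zU=-\frac z{s^2}\,\partial_z\big(M_s-\log(1+M_s)\big).
\]
Integration over $0\le s\le1$ gives $zG(z)-1-K(z)=-zQ'(z)/2$.

(2) By Lemma~\ref{lem:pick}, $|\phi'(\omega)|\le|\phi(\omega)|/\Im\omega$. For small $\eps$, it follows that $\phi(\omega)=\phi(z)(1+O(\eps))$ and $\phi'(\omega)=O(\eps)$ on the disc $|\omega-z|\le2s|\phi(z)|$. Therefore $\omega\mapsto z-s\phi(\omega)$ is a contraction of this disc, and $F_s(z)$ lies in it. The other estimates follow from $F_s'=1/(1+s\phi'(F_s))$, from \eqref{eq:Q} and from $|K(z)|\le\eps$.

(3) Apply Lemma~\ref{lem:pick}(1) to $z\mapsto rz-F_s(rz)$, whose modulus at $i$ is at most $2srq(r)$. This gives $|F_s(rz)-rz|\le Bsrq(r)/y$. The first two bounds follow, since $|F_s(rz)|\ge ry$ and $|F_s'(rz)|\le\Im F_s(rz)/(ry)$. At the point $rz$ and for $0\le u\le1$, we have $|1+uM_s|=|(1-u)F_s+urz|/|F_s|\ge ry/|F_s|$. Thus
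\[
|M_s-\log(1+M_s)|=\Big|\int_0^1\frac{uM_s^2}{1+uM_s}\,du\Big|\le\frac{|F_s(rz)-rz|^2}{(ry)^2},
\]
which gives the third bound.

(4) The harmonic functions
\begin{align*}
A_\mu(z)&=\int\arg(z-t)\,d\mu(t),\\
A_\phi(z)&=\int\Im\Big(\log\Big(1-\frac tz\Big)+\frac tz\mathbf 1_{[-1,1]}(t)\Big)d\nu(t)-\Im\Big(\frac\eta z+\frac a{2z^2}\Big)
\end{align*}
are the imaginary parts of primitives of $G(z)$ and $\phi(z)/z^2$. They are bounded for $|z|\ge2$. As $z\to\infty$ n.t., the functions $A_\mu(z)-\arg z$, $A_\phi(z)$ and $Q(z)$ tend to $0$. So \eqref{eq:Qprime} yields
\[
\Im Q(z)=-2\big(A_\mu(z)-\arg z-A_\phi(z)\big).
\]
For $t\ne\pm x$, the quantity $\arg(z-t)-\arg z=\arg(1-t/z)$ tends to $\pi\mathbf 1_{\{t>x\}}$ as $z\to x$, and to $-\pi\mathbf 1_{\{t<-x\}}$ as $z\to-x$. Dominated convergence gives \eqref{eq:boundary} whenever $\pm x$ are not atoms of $\mu$ or $\nu$.
\end{proof}

We shall also need to delete jumps. For a bounded interval $J\subset(2,\infty)$, put
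\[
\psi_J(z)=\int_J\frac{zt}{z-t}\,d\nu(t),\qquad \phi^J=\phi-\psi_J,
\]
and let $\mu^J$ be the law with Voiculescu transform $\phi^J$. Its L\'evy measure is $\nu|_{\R\setminus J}$, and $\phi^J$ is real and analytic in the interior of $J$. Part (2) below is a version, for measures, of the exact separation of eigenvalues of Bai and Silverstein \cite{BS}.

\begin{lemma}\label{lem:delete}
\begin{enumerate}
\item For all real $x$, $\ \mu^J(x,\infty)\le\mu(x,\infty)\le\mu^J(x,\infty)+\nu(J)$.
\item If $u$ is an interior point of $J$ and $(\phi^J)'(u)>-1$, then
\[
\mu^J\big(u+\phi^J(u),\infty\big)=\nu\big((u,\infty)\setminus J\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every free infinitely divisible law satisfies
\begin{equation}\label{eq:HJ}
A_\mu(z)=\arg\omega+\Im(z/\omega)+A_\phi(\omega),\qquad\omega=F(z).
\end{equation}
Indeed, the right side is stationary in $\omega$ at $F(z)$, because $(\omega-z+\phi(\omega))/\omega^2$ vanishes there. Both sides are therefore imaginary parts of primitives of $1/F$, and both tend to $\pi/2$ along the imaginary axis.

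(1) Apply \eqref{eq:HJ} to the law $\mu^\tau$ with Voiculescu transform $\phi^J+\tau\psi_J$, where $0\le\tau\le1$. Let $F^\tau$ be its reciprocal Cauchy transform. By stationarity,
\[
\partial_\tau A_{\mu^\tau}(z)=\int_J\arg\big(1-t/F^\tau(z)\big)\,d\nu(t)\in[0,\pi\nu(J)].
\]
Integrate in $\tau$ and let $z\to x$. This proves the claim away from atoms, and right continuity gives it everywhere.

(2) Put $H(z)=z+\phi^J(z)$. By \eqref{eq:LK}, $\Im H(u+iy)\ge yH'(u)>0$ for $y>0$. The uniqueness in \eqref{eq:sub} shows that the reciprocal Cauchy transform of $\mu^J$ maps $H(u+iy)$ to $u+iy$. As $y\downarrow0$, the point $H(u+iy)$ tends non-tangentially to $H(u)$, and the Cauchy transform there tends to $1/u$. Hence $H(u)$ is not an atom of $\mu^J$. Now use \eqref{eq:HJ} for $\mu^J$ with $\omega=u+iy$, and let $y\downarrow0$.
\end{proof}

The third lemma produces the half-integers.

\begin{lemma}\label{lem:scaling}
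Under the assumptions of Theorem~\ref{thm:main}, there are $\alpha\in\{0,\frac12,1,\frac32,2\}$ and $\kappa\in\{\pm1,\pm i\}$ such that, locally uniformly on $\C^+$,
\begin{equation}\label{eq:scaling}
K_r(z):=\frac{K(rz)}{q(r)}\longrightarrow\kappa z^{-\alpha}\quad\text{as }r\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
The function $zK_r(z)=\phi(rz)/|\phi(ir)|$ has non-positive imaginary part and modulus one at $i$. By Lemma~\ref{lem:pick},
\begin{equation}\label{eq:harnack}
|K_r(z)|\le\frac{(1+|z|)^2}{|z|\,\Im z},\qquad 1\le\frac{q(r)}{q(2r)}\le4 .
\end{equation}
In particular, the $K_r$ form a normal family. Let $f$ be a limit along some sequence $r\to\infty$, so that $|f(i)|=1$.

By Lemma~\ref{lem:Q}(2), $Q(rz)/q(r)^2\to f(z)^2$ along this sequence. By \eqref{eq:hyp}, \eqref{eq:Tq} and \eqref{eq:harnack}, $\Delta(rx)/q(r)^2\to0$ locally uniformly in $x>0$. Lemma~\ref{lem:Q}(3), (4) and Lemma~\ref{lem:bv} now show that $f^2$ extends analytically to $\C\setminus\{0\}$ and is real on $\R\setminus\{0\}$. Average the subharmonic function $\log|f^2|$ over the disc with centre $z$ and radius $|z|/2$, and use \eqref{eq:harnack}. Since $\log|\Im z|$ is locally integrable, this gives $|f(z)^2|\le B(1+|z|^{-4})$. Therefore \emph{$f^2$ is a non-zero real polynomial in $1/z$ of degree at most four}.

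To see that only one power occurs, we argue as in Poincar\'e's theorem on difference equations. Let $\sum_{j=0}^4b_j(r)z^{-j}$ be the polynomial in $1/z$ that agrees with $K_r^2$ at $i,2i,\dots,5i$. By what has just been proved, its difference from $K_r^2$ tends to $0$ locally uniformly, and $\sum_j|b_j(r)|$ is bounded away from $0$ and $\infty$ for large $r$. Since $K_{2r}(z)=K_r(2z)q(r)/q(2r)$,
\begin{equation}\label{eq:rec}
b_j(2r)=2^{-j}\Big(\frac{q(r)}{q(2r)}\Big)^2b_j(r)+o(1).
\end{equation}
Let $k$ be the least index for which $b_k(2^n)\not\to0$. Put $u_n=|b_k(2^n)|$ and $v_n=\sum_{j>k}|b_j(2^n)|$. Then $\liminf(u_n+v_n)>0$, and there is $L\ge1$ such that $v_n\le Lu_n$ for infinitely many $n$. Over all large $n$ with this property, $u_n$ is bounded away from $0$, and \eqref{eq:rec} gives
\[
\frac{v_{n+1}}{u_{n+1}}\le\frac12\,\frac{v_n}{u_n}+o(1).
\]
So the property passes from one sufficiently large $n$ to all later ones, and $v_n/u_n\to0$.

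Every limit point of $K_{2^n}$ thus has the form $\kappa z^{-k/2}$ with $\kappa^4=1$. The same holds for $K_r$, because $K_{\lambda r}(z)=K_r(\lambda z)/|K_r(\lambda i)|$ for $1\le\lambda\le2$. The set of limit points of the continuous, relatively compact path $r\mapsto K_r$ is connected. Being finite, it is a single point.
\end{proof}

We record what \eqref{eq:scaling} implies by itself. First, $q$ is regularly varying of index $-\alpha$. Next, the measure representing $zK_r(z)$ in Lemma~\ref{lem:pick} equals $t^2(1+t^2)^{-1}\nu(r\,dt)/q(r)$ away from $0$. It converges weakly to the measure representing $\kappa z^{1-\alpha}$. If $\alpha=0$, then $\kappa=-1$, the limit is the unit mass at $\infty$, and $T\sim q$. If $\alpha>0$, the limit has no mass at $\infty$, and Stieltjes inversion gives
\begin{equation}\label{eq:tails}
\frac{T_\pm(r)}{q(r)}\to\frac{p_\pm}{\pi\alpha},\qquad p_+=-\Im\kappa,\quad p_-=-\Im\big(\kappa e^{i\pi(1-\alpha)}\big).
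\end{equation}
Since $\Im(\kappa z^{1-\alpha})\le0$ on $\C^+$, the possibilities with $\alpha>0$ are the following.
\begin{equation}\label{eq:table}
\begin{array}{c|cc|cc|cc|c}
\alpha&1/2&1/2&1&1&3/2&3/2&2\\ \hline
\kappa&-i&-1&-i&\pm1&-i&1&1\\
(p_+,p_-)&(1,0)&(0,1)&(1,1)&(0,0)&(1,0)&(0,1)&(0,0)
\end{array}
\end{equation}
Call the tail $T_\pm$ \emph{light} if $p_\pm=0$. The last lemma shows that light tails cannot be matched to second order unless they vanish.

\begin{lemma}\label{lem:light}
Assume \eqref{eq:scaling} with $(\alpha,\kappa)$ as in \eqref{eq:table}, and let $T_*$ be the sum of the light tails. If $\Delta(x)\le BT_*(x)^2$ for all large $x$, then $T_*(x)=0$ for all large $x$.
\end{lemma}

\begin{proof}
Suppose that $T_*$ never vanishes. We know that $T_*=o(q)$. By reflection, it is enough to derive the estimates for a light right tail, in which case $\kappa=\pm1$.

\emph{Step 1: $T_*$ decays faster than every power.} Take $J=(r/4,4r]$ and $\lambda=T_*(r/4)$, so that $\nu(J)\le\lambda=o(q(r))$. By \eqref{eq:scaling} and Lemma~\ref{lem:pick}(3),
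\begin{equation}\label{eq:far}
\frac{\phi^J(rz)}{rq(r)}\to\kappa z^{1-\alpha}\quad\text{locally uniformly on }\C^+\cup(\tfrac14,4)\cup\C^- .
\end{equation}
Hence $\phi^J(u)=o(r)$ and $(\phi^J)'(u)=o(1)$, uniformly for $r/3\le u\le7r/2$. By Lemma~\ref{lem:delete}(2), the right tails of $\mu^J$ and of its L\'evy measure are both equal to $T_+(4r)$ on $(r/2,3r)$, once $r$ is large. Let $Q^J$ be the function \eqref{eq:Q} for $\mu^J$, and set
\[
f_r(z)=\frac{Q(rz)-Q^J(rz)}{\lambda q(r)} .
\]
By \eqref{eq:boundary}, the boundary values of $\Im f_r$ on $I=(1/2,3)$ are $O(\lambda/q(r))$, so they tend to $0$ uniformly.

To compute the limit of $f_r$, let a superscript $\tau\in[0,1]$ refer to the law with Voiculescu transform $\phi^J+\tau\psi_J$. Then $K^\tau(rz)/q(r)\to\kappa z^{-\alpha}$, uniformly in $\tau$ and locally uniformly on $\C^+$. From \eqref{eq:sub} we get $\partial_\tau F^\tau_s=-s\psi_J(F^\tau_s)(F_s^\tau)'$. Differentiating \eqref{eq:Q} in $\tau$ and integrating back gives
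\begin{equation}\label{eq:variation}
Q-Q^J=2\int_0^1\!\!\int_0^1\frac{M^\tau_s}s\,(F^\tau_s)'\Big(\int_J\frac{t\,d\nu(t)}{F^\tau_s-t}\Big)ds\,d\tau .
\end{equation}
At the point $rz$, the inner integral has modulus at most $4\lambda/\Im z$. Lemma~\ref{lem:Q}(3) therefore gives $|f_r(z)|\le B(\Im z)^{-5}$ for $|z|\le4$ and large $r$.

The measures $\nu|_J(r\,dt)/\lambda$ have mass at most one and live on $[1/4,4]$. Let $\theta$ be a weak limit along a sequence $r\to\infty$. By \eqref{eq:variation} and Lemma~\ref{lem:Q}(2), along this sequence
\[
f_r(z)\to2\kappa z^{-\alpha}\int\frac{t\,d\theta(t)}{z-t}
\]
locally uniformly on $\C^+$. By Lemma~\ref{lem:bv}, the limit is analytic and real on $I$. As $\kappa$ is real, $\theta(I)=0$. It follows that $\nu[r,2r]=o(\lambda)$. Adding over the light tails, we obtain
\[
T_*(r)-T_*(2r)=o\big(T_*(r/4)\big).
\]
Put $S(r)=\sup_{x\ge r}x^{1/4}T_*(x)$, which is finite since $\alpha\ge1/2$. For any $\delta>0$ and all large $r$,
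\[
T_*(r)\le\delta\sum_{j\ge0}T_*(2^jr/4)\le B\delta\,r^{-1/4}S(r/4),
\]
with $B$ absolute. Since $S$ is non-increasing, $S(r)\le B\delta S(r/4)$ for large $r$. As $\delta$ is arbitrary, Step 1 is complete.

\emph{Step 2: an estimate on short intervals.} Put $\ell=\ell(x)=xq(x)$. This function is regularly varying and is $o(x)$. We claim that, for large $x$,
\begin{equation}\label{eq:short}
\nu(x,x+\ell/2]\le BT_*(x)^2 .
\end{equation}
Let $J=(x/4,4x]$, and let $J'\subset[x-\ell,x+\ell]$ be an interval of length $\ell/4$ with midpoint $u$. The function
\[
\phi^{J'}(z)-\phi^J(z)=\int_{J\setminus J'}\frac{zt}{z-t}\,d\nu(t)
\]
and its derivative are, at $z=u$, of the orders $O(x^2T_*(x/4)/\ell)$ and $O(x^2T_*(x/4)/\ell^2)$. By Step 1, both decay faster than every power. So \eqref{eq:far} gives
\[
\phi^{J'}(u)=(\kappa+o(1))\ell,\qquad(\phi^{J'})'(u)=o(1),
\]
and both parts of Lemma~\ref{lem:delete} apply to $J'$. Write $v=u+\phi^{J'}(u)$.

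If $\kappa=1$, choose $J'=(x-\ell/4,x]$. Then $v\ge x+\ell/2$, and
\[
T_+(x)=\mu^{J'}(v,\infty)\le\mu(x+\ell/2,\infty)\le T_+(x+\ell/2)+\Delta(x+\ell/2).
\]
If $\kappa=-1$, choose $J'=(x+\ell/2,x+3\ell/4]$. Then $v\le x$, and
\[
T_+(x)-\Delta(x)\le\mu(x,\infty)\le\mu^{J'}(v,\infty)+\nu(J')=T_+(x+\ell/2).
\]
In both cases \eqref{eq:short} follows.

Finally, $(r,2r]$ is covered by $O(1/q(r))$ intervals $(x,x+\ell(x)/2]$ with $r\le x\le2r$. Hence
\[
T_*(r)-T_*(2r)\le BT_*(r)^2/q(r)=o(T_*(r)).
\]
Thus $T_*(2r)/T_*(r)\to1$, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:scaling} gives \eqref{eq:scaling}. If $\alpha=0$, then $T\sim q$ is slowly varying. Let $\alpha>0$. If both tails were light, Lemma~\ref{lem:light} would show that $\nu$ has bounded support. So the two columns of \eqref{eq:table} with $p_+=p_-=0$ are excluded, and the assertions about $T$ and $T_\pm$ follow from \eqref{eq:tails}.

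If $\alpha=3/2$, then $\mu$ has a finite mean by \eqref{eq:hyp}, and $\phi(z)\to0$ as $z\to\infty$ n.t. The mean is the limit along the imaginary axis of
\[
\int\frac{zt}{z-t}\,d\mu(t)=z^2G(z)-z=\frac z{F(z)}\,\phi(F(z)),
\]
so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\Delta(x)=0$ for large $x$, so Theorem~\ref{thm:main} applies. By Lemma~\ref{lem:Q}(4), $Q$ extends by reflection to a punctured neighbourhood of infinity. Its imaginary part is bounded there, so the singularity is removable. Since $Q\sim K^2$ n.t., we have
\[
Q(z)\sim bz^{-k}
\]
for some real $b\ne0$ and some integer $k\ge1$. Thus $q(r)\sim|b|^{1/2}r^{-k/2}$, and $\alpha=k/2\in\{\frac12,1,\frac32\}$. By \eqref{eq:tails}, each tail that is not light is asymptotic to $cx^{-\alpha}$, where
\begin{equation}\label{eq:c}
c=\frac{|b|^{1/2}}{\pi\alpha}.
\end{equation}
For $\alpha\in\{\frac12,\frac32\}$ there is one light tail. It vanishes eventually by Lemma~\ref{lem:light}, and so does the corresponding tail of $\mu$.
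\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For $k=1,2,3$ we look for a law $\mu$ whose Voiculescu transform is given by
\begin{equation}\label{eq:fixed}
\begin{aligned}
k=1:&\quad\phi(z)=\int\frac{zh(t)}{z-h(t)}\,d\mu(t),&&h(t)=\max(t,1);\\
k=2:&\quad\phi(z)=\frac1z+\int\frac{zh(t)}{z-h(t)}\,d\mu(t),&&h(t)=t,\quad\mu\text{ symmetric};\\
k=3:&\quad\phi(z)=\frac1z+\int\frac{h(t)^2}{z-h(t)}\,d\mu(t),&&h(t)=\max(t,0).
\end{aligned}
\end{equation}
In each case the L\'evy measure is the image of $\mu$ under $h$, restricted to $\R\setminus\{0\}$.

\emph{Step 1: truncated equations.} For $n\ge1$, replace $h$ by $h_n=\max(-n,\min(h,n))$. The right side of \eqref{eq:fixed} then assigns a free infinitely divisible law to every probability measure, and it preserves symmetry when $k=2$. The $j$th free cumulant of this law depends weakly continuously on the input and has modulus at most $(2n)^j$. By the moment-cumulant formula, the law lives on $[-8n,8n]$ and the assignment is weakly continuous. The Schauder-Tychonoff theorem provides a fixed point $\mu_n$. Let $G_n$, $\phi_n$, $Q_n$ and $q_n$ be the functions attached to it.

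The first $k$ moments of $\mu_n$ equal its first $k$ free cumulants, because $\mu_n$ has mean zero when $k\ge2$. We claim that
\begin{equation}\label{eq:apriori}
\int\big||t|^k-|h_n(t)|^k\big|\,d\mu_n(t)\le6 .
\end{equation}
For $k=1$, the measure $\mu_n$ lives on $[0,\infty)$, where $t-h_n\ge-1$, and $\int(t-h_n)\,d\mu_n=0$. For $k=2$ and $k=3$, we have $t^2-h_n^2\ge0$ and
\begin{equation}\label{eq:second}
\int(t^2-h_n^2)\,d\mu_n=1 .
\end{equation}
This settles $k=1,2$. For $k=3$, \eqref{eq:second} and the zero mean give
\[
\int h_n\,d\mu_n\le\int_{t>0}t\,d\mu_n=\int_{t<0}|t|\,d\mu_n\le1 .
\]
Now $\mu_n$ is the free convolution of $w$, a law on $[0,\infty)$, and the point mass at $-\int h_n\,d\mu_n$. So it lives on $[-3,\infty)$. Equating the third moment and the third cumulant gives
\[
\int_{t>0}(t^3-h_n^3)\,d\mu_n=\int_{t<0}|t|^3\,d\mu_n\le3 .
\]
This proves \eqref{eq:apriori}. It also shows that $\int_{t>0}(t^2-h_n^2)\,d\mu_n\le3/n$, so that
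\begin{equation}\label{eq:negative}
\int_{t<0}t^2\,d\mu_n\to1\qquad(k=3).
\end{equation}

\emph{Step 2: passage to the limit.} Expand $z^2G_n(z)-z$ and $\phi_n(z)$ to $k$ terms. These terms cancel, leaving
\[
z^2G_n(z)-z-\phi_n(z)=z^{1-k}\int\Big(\frac{t^{k+1}}{z-t}-\frac{h_n(t)^{k+1}}{z-h_n(t)}\Big)d\mu_n(t).
\]
For $z=iy$, the derivative of $t^{k+1}/(z-t)$ in $t$ has modulus at most $(k+1)|t|^{k-1}$. Moreover, $t\,h_n(t)\ge0$ on the support of $\mu_n$. So \eqref{eq:apriori} and \eqref{eq:Qprime} give $|Q_n'(iy)|\le By^{-k-1}$, and hence $|Q_n(iy)|\le By^{-k}$, with $B$ independent of $n$.

By Lemma~\ref{lem:Q}(2), $q_n(y)^2\le2By^{-k}$ whenever $q_n(y)\le\eps_0$. Choose $y_0$ with $2By_0^{-k}<\eps_0^2$. On $[y_0,\infty)$ the continuous function $q_n$ omits the value $\eps_0$ and tends to $0$, so it stays below $\eps_0$. Consequently, for $y\ge y_0$ and all $n$,
\[
\mu_n\{|t|>y\}\le2\int\frac{t^2\,d\mu_n(t)}{t^2+y^2}\le2|iyG_n(iy)-1|\le3q_n(y)\le By^{-k/2}.
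\]
The $\mu_n$ are therefore tight, and they are uniformly integrable if $k=3$. Let $\mu$ be a weak limit along a subsequence. Then $\phi_n$ converges locally uniformly to the right side of \eqref{eq:fixed}. Passing to the limit in \eqref{eq:sub} shows that $\mu$ solves \eqref{eq:fixed}. In each case $\mu$ coincides with its L\'evy measure outside $[-3,3]$. For $k=1$, take $\rho$ to be the image of $\mu$ under $h$.

\emph{Step 3: the indices.} Put $g(z)=z^2G(z)-z-\phi(z)$. For $k=1$,
\[
g(z)=\int_{[0,1)}\Big(\frac{zt}{z-t}-\frac z{z-1}\Big)d\mu(t)\to-\int_{[0,1)}(1-t)\,d\mu(t).
\]
The limit is negative, for otherwise $g\equiv0$ and $Q\equiv0$, contrary to $Q\sim K^2$. For $k=2$, we have $g(z)=-1/z$. For $k=3$, the zero mean and \eqref{eq:negative} give
\[
g(z)=\int_{[-3,0)}\frac{t^2\,d\mu(t)}{z-t}-\frac1z\sim-z^{-2}\int_{[-3,0)}|t|^3\,d\mu(t),
\]
and the last integral is positive. By \eqref{eq:Qprime}, in each case $K(z)^2\sim Q(z)\sim bz^{-k}$ n.t.\ with $b<0$. If $\nu$ had bounded support, $K$ would be a real power series in $1/z$, and the leading coefficient of $K^2$ would be positive. So the support is unbounded, and $\mu$ falls under case $(k)$ of Theorem~\ref{thm:exact}.

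\emph{Step 4: index zero.} The function $1+\log(1+\sqrt s)$ is a complete Bernstein function, so its reciprocal is a Stieltjes function \cite[Chapter 7]{SSV}. The reciprocal equals $1$ at $0$ and vanishes at infinity. It is therefore $\int t(s+t)^{-1}d\rho(t)$ for a probability measure $\rho$ on $(0,\infty)$. For $\mu=m\boxtimes\rho$,
\[
K(z)=-\frac1{1+\log(1+\sqrt{-z})} .
\]
Thus $|K|\le1$, and $K(z)\sim-2/\log|z|$ as $|z|\to\infty$ in the whole of $\C^+$. In particular, \eqref{eq:scaling} holds with $\alpha=0$, and $T(x)\sim2/\log x$. From $z=F_s(1+sK(F_s))$ we get first $|F_s|\ge|z|/2$, and then $F_s(z)\sim z$ uniformly in $s\in[0,1]$. By \eqref{eq:Q}, $Q(z)\sim4/\log^2|z|$ in the whole of $\C^+$. Hence $\Im Q(z)=o(\log^{-2}|z|)$, and \eqref{eq:hyp} follows from \eqref{eq:boundary} and right continuity.
\end{proof}

\begin{remark}
In \eqref{eq:hyp}, $o$ cannot be replaced by $O$. The symmetric free stable law of index $\alpha\in(0,2)$ has $\phi(z)=-i(-iz)^{1-\alpha}$, and $T(x)$ is a constant multiple of $x^{-\alpha}$. Since $|\phi|\le B|\Im\phi|$, equation \eqref{eq:sub} gives $|z|\le B|F_s(z)|$. As in Step 4, $Q\sim K^2$ at infinity in the whole of $\C^+$. So $\Delta=O(T^2)$ for every $\alpha\in(0,2)$.
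\end{remark}

\section{Some corollaries}\label{sec:cors}

We now return to free regular measures, the setting of \cite{CCH}. The first corollary applies in particular to $m\boxtimes\rho$ with $\rho$ on $[0,\infty)$, for which $\eta'=0$ and $T(x)=\rho(x,\infty)$.

\begin{corollary}\label{cor:regular}
Let $\mu$ be free regular, with a L\'evy measure of unbounded support.
\begin{enumerate}
\item If $\Delta_+=o(T^2)$, then $T$ is regularly varying of index $0$ or $-1/2$.
\item If $\Delta_+(x)=0$ for all large $x$, then $\eta'>\int_0^\infty\Delta_+(t)\,dt$ and
\[
\mu(x,\infty)\sim\frac{2\sqrt2}\pi\Big(\eta'-\int_0^\infty\Delta_+(t)\,dt\Big)^{1/2}x^{-1/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\mu$ and $\nu$ live on $[0,\infty)$, and $\mu\ne\delta_0$. This excludes $\alpha=1$ and $\alpha=3/2$ in Theorems~\ref{thm:main} and \ref{thm:exact}. In (2) we thus have $\alpha=1/2$ and $\kappa=-i$, so $Q(z)\sim b/z$ with $b<0$. By \eqref{eq:regular},
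\[
z^2G(z)-z-\phi(z)=\int\frac{zt}{z-t}\,d(\mu-\nu)(t)-\eta'\to\int_0^\infty\Delta_+(t)\,dt-\eta' .
\]
This limit equals $b/2$ by \eqref{eq:Qprime}, and \eqref{eq:c} gives the constant.
\end{proof}

The function $Q$ also gives the second term in the tail equivalence of \cite{CCH} when $0<\alpha<1$. Since no smoothness of $\nu$ is assumed, the statement is an averaged one.

\begin{corollary}
Let $\mu$ be free regular, and let $T$ be regularly varying of index $-\alpha$ with $0<\alpha<1$. Then, for every $\chi\in C_c^\infty(0,\infty)$,
\[
\lim_{r\to\infty}\int\frac{\Delta_+(rx)}{T(r)^2}\,\chi(x)\,dx=-\pi\alpha^2\cot(\pi\alpha)\int x^{-2\alpha}\chi(x)\,dx .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:regular}, integration by parts and Potter's bounds \cite[Theorem 1.5.6]{BGT},
\[
\frac{K(rz)}{T(r)}=\frac{\eta'}{rT(r)z}+\int_0^\infty\frac z{(z-t)^2}\,\frac{T(rt)}{T(r)}\,dt\to-\frac{\pi\alpha\,e^{i\pi\alpha}}{\sin\pi\alpha}\,z^{-\alpha}
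\]
locally uniformly on $\C^+$. By Lemma~\ref{lem:Q}(2), $Q(rz)/T(r)^2$ converges to the square of this function. By Lemma~\ref{lem:Q}(3) and Lemma~\ref{lem:bv}, the boundary values converge as distributions. It remains to take imaginary parts and use \eqref{eq:boundary}.
\end{proof}

In \cite{CCH}, the law $\mu$ is also compared with the finite measure $\sigma$ in the representation $\phi(z)=\gamma+\int(1+tz)(z-t)^{-1}d\sigma(t)$. For $\gamma=0$, equality of these two measures singles out one law.

\begin{corollary}
The standard Cauchy law is the only free infinitely divisible measure $\mu$ with $\gamma=0$ and $\sigma=\mu$.
\end{corollary}

\begin{proof}
The condition says that $z+\phi(z)=(1+z^2)G(z)$. The Cauchy law, with $\phi=-i$ and $F(z)=z+i$, satisfies it. Conversely, assume the condition. Then \eqref{eq:Qprime} gives $Q'=2G/z^2$, so $Q(z)\sim-z^{-2}$ n.t. By Lemma~\ref{lem:Q}(2), $\phi(z)\to-i$, and hence $F(z)-z\to i$ n.t. For large $L$, the region $\{\Im z>|\Re z|+L\}$ is therefore invariant under $F$, and orbits in it tend to infinity.

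Evaluating the condition at $F(z)$ gives $zF(F(z))=1+F(z)^2$. It follows that the function $(z^2+F(z)^2+1)/(zF(z))$ is unchanged when $z$ is replaced by $F(z)$. It tends to $2$ along the orbits above, so it equals $2$ identically. Thus $(F(z)-z)^2=-1$, and $F(z)=z+i$.
\end{proof}

\section{Appendix}

Two standard facts were used above. The first concerns analytic functions $f$ on $\C^+$ with $\Im f\le0$. Each has a unique Nevanlinna representation
\[
f(z)=\gamma_f+\int_{\R\cup\{\infty\}}\frac{1+tz}{z-t}\,d\sigma_f(t),
\]
where $\gamma_f$ is real, $\sigma_f$ is a finite measure on the circle $\R\cup\{\infty\}$, and the integrand is $-z$ at $t=\infty$. Part (1) below is the Schwarz-Pick inequality and its integrated form. For parts (2) and (3), see \cite{Don}.

\begin{lemma}\label{lem:pick}
Let $f$ and $f_n$ be analytic on $\C^+$ with non-positive imaginary parts.
\begin{enumerate}
\item We have $|f'(z)|\le|\Im f(z)|/\Im z$. Consequently $|f(z)|\le|f(i)|(1+|z|)^2/\Im z$ and $|f(i)|/2\le|f(2i)|\le2|f(i)|$.
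\item If $f_n\to f$ locally uniformly, then $\gamma_{f_n}\to\gamma_f$ and $\sigma_{f_n}\to\sigma_f$ weakly on $\R\cup\{\infty\}$.
\item If in addition no $\sigma_{f_n}$ charges the open interval $I$, then the extensions by reflection converge locally uniformly on $\C^+\cup I\cup\C^-$.
\end{enumerate}
\end{lemma}

The second fact concerns boundary values; compare \cite[Section 3.1]{Hor}.

\begin{lemma}\label{lem:bv}
Let $I$ be a bounded open interval and $N$ a positive integer. Let $f_n$ be analytic functions converging to $f$ locally uniformly on $\C^+$, with $|f_n(x+iy)|\le By^{-N}$ for all $n$, $x\in I$ and $0<y\le1$. Then $f_n(\cdot+i0)$ and $f(\cdot+i0)$ exist as distributions on $I$, and $f_n(\cdot+i0)\to f(\cdot+i0)$. If $\Im f(\cdot+i0)=0$, then $f$ continues analytically across $I$ and is real on $I$.
\end{lemma}

\begin{proof}
Integrate $N+1$ times from a fixed point of $I+i$. By the bound, the resulting primitives extend continuously to $I$ and converge uniformly there. Differentiating $N+1$ times in the sense of distributions gives the first assertion. If $\Im f(\cdot+i0)=0$, the imaginary part of the primitive of $f$ agrees on $I$ with a real polynomial $P$ of degree at most $N$. Subtract $iP$, apply the Schwarz reflection principle, and differentiate.
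\end{proof}

\begin{thebibliography}{99}

\bibitem{AHS} O.~Arizmendi, T.~Hasebe and N.~Sakuma. On the law of free subordinators. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 10 (2013), 271--291.

\bibitem{BS} Z.~D.~Bai and J.~W.~Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27 (1999), 1536--1555.

\bibitem{BKS} S.~Belinschi, B.~Ko{\l}odziejek and K.~Szpojankowski. Free perpetuities I: existence, subordination and tail asymptotics. Preprint, 2025.

\bibitem{BV} H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42 (1993), 733--773.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{CCH} A.~Chakrabarty, S.~Chakraborty and R.~S.~Hazra. Regular variation and free regular infinitely divisible laws. \emph{Statist. Probab. Lett.} 156 (2020). arXiv:1804.07119.

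\bibitem{Don} W.~F.~Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem{EGV} P.~Embrechts, C.~M.~Goldie and N.~Veraverbeke. Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49 (1979), 335--347.

\bibitem{HM} R.~S.~Hazra and K.~Maulik. Free subexponentiality. \emph{Ann. Probab.} 41 (2013), 961--988.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Second edition, Springer, 1990.

\bibitem{Kit} Y.~Kitagawa. Integrability of freely infinitely divisible distributions and L\'evy measures. arXiv:2608.12188, 2026.

\bibitem{OW} E.~Omey and E.~Willekens. Second order behaviour of the tail of a subordinated probability distribution. \emph{Stochastic Process. Appl.} 21 (1986), 339--353.

\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. Second edition, De Gruyter, 2012.

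\bibitem{ST} D.~Shlyakhtenko and T.~Tao. Fractional free convolution powers. \emph{Indiana Univ. Math. J.} 71 (2022), 2551--2594.

\bibitem{Voi} D.~Voiculescu. Addition of certain non-commuting random variables. \emph{J. Funct. Anal.} 66 (1986), 323--346.

\end{thebibliography}
\end{document}
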